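# Private Learning with Block Sources and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when approximate differential privacy can be achieved with a single Chor–Goldreich block source of randomness. If each block lacks less than one bit of min-entropy, every class of finite Littlestone dimension is privately learnable from $O(\log(1/\delta))$ examples. If a block may lack one full bit, every learner for a nontrivial class has $\delta=\Omega(1/n)$ on $n$ examples, however large $\varepsilon$ is. In this second regime we find the exact dependence of the sample complexity on $\delta$. It is one of two explicit powers, according to whether the Littlestone dimension is finite. We also classify all generalized Santha–Vazirani sources with finitely many dice: negligible $\delta$ is achievable exactly when the supports of the dice form a two-colorable hypergraph.

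## 1 Introduction

We study private learning when the random bits of the learner are imperfect. One algorithm has to be private and accurate for every distribution of its randomness in a given family.

Dodis, López-Alt, Mironov and Vadhan (2012) introduced this requirement. They met it for counting queries with the sources of Santha and Vazirani (1986), although no unbiased bit can be extracted from those sources. Whether differential privacy is possible with less structured sources was left open. The standard such model is the block source of Chor and Goldreich (1988).

Dodis and Yao (2015) took up the question and ruled out pure privacy, $\delta=0$, for most block sources. Learning, however, generally needs $\delta>0$. With uniform bits, the classes learnable with negligible $\delta$ are those of finite Littlestone dimension (Alon et al., 2019; Bun et al., 2020). We know of no earlier result that decides whether negligible $\delta$ is achievable with general block sources.

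A *$(D,K)$-source* is a sequence of symbols from $[D]=\{1,\dots,D\}$ in which every symbol has conditional probability at most $1/K$ given the past. For integers $2\le K\le (D+1)/2$, define
$$R=D-K+1,\qquad \tau=\frac{\log R}{\log K},\qquad \sigma=\frac{\log D}{\log K}.$$
Then $R\ge K$ and $1\le\tau<\sigma$. Let $n_H(\delta)$ be the number of examples needed to learn a class $H$ with $(\varepsilon,\delta)$-privacy, for fixed accuracy and fixed $\varepsilon>0$.

**Theorem 9.** *Let $2\le K\le (D+1)/2$ and $|H|\ge2$. For $(D,K)$-sources,*

- *$n_H(\delta)=\Theta(\delta^{-\tau})$ if $H$ has finite Littlestone dimension, and*
- *$n_H(\delta)=\Theta(\delta^{-\sigma})$ if $H$ has infinite Littlestone dimension and finite VC dimension.*

For two-bit blocks with one bit of min-entropy, the two rates are $\delta^{-\log_2 3}$ and $\delta^{-2}$.

We then turn to the generalized Santha–Vazirani sources of Beigi et al. (2017). Each symbol is now produced by one of finitely many dice, which an adversary chooses after seeing the past. The dice are *two-colorable* if the symbols can be given two colors so that the support of every die contains both.

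**Theorem 12.** *Fix a finite set of dice and a class $H$ of finite Littlestone dimension with $|H|\ge2$. If the dice are two-colorable, then $n_H(\delta)=O(\log(1/\delta))$. Otherwise $n_H(\delta)=\Omega(\delta^{-c})$ for some $c>0$.*

**Why privacy fails.** Consider a path of $n$ neighboring inputs along which an output event goes from unlikely to likely. Applying the privacy inequality along the path with one fixed source gives only an exponentially small lower bound on $\delta$. We instead choose a step of the path and a source together. The source makes the event impossible just before that step, and gives it probability $\Omega(n^{-1/\tau})$ just after. The value of $\varepsilon$ plays no role.

**Self-similar noise.** The matching algorithm uses a recursive partition of the sequences of symbols. No source can avoid a set of $R$ symbols. Once $R$ branches of a node give some output, that output can spread to the other branches at a cost in $\varepsilon$ alone. Only $R$ of the $D$ branches need further refinement, which explains the exponent $\tau$.

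### 1.1 Preliminaries

A *source* is a distribution $P$ on sequences $\omega\in[D]^{\mathbb N}$, and $U$ is the uniform one. A *die* is a distribution on $[D]$. The sources of a set of dice are those in which the conditional law of each symbol is a mixture of the dice. Thus the $(D,K)$-sources come from the dice that are uniform on $K$ symbols. In each family, conditioning on a prefix leaves a source of the same family.

An algorithm is a map $M(S,\omega)$ that, for each input $S$, depends on finitely many symbols of $\omega$. It is *$(\varepsilon,\delta)$-private* for a family if
$$P(M(S)\in E)\le e^\varepsilon P(M(S')\in E)+\delta$$
for every source $P$ of the family, every set $E$ of outputs, and all *neighbors* $S,S'$, that is, inputs differing in one entry.

A class $H$ consists of $\{0,1\}$-valued functions on a countable domain. Fix $\alpha,\beta\in(0,1/8]$. A *learner* receives $n$ independent examples labeled by a member of $H$. It must output a hypothesis, not necessarily in $H$, with error at most $\alpha$ with probability at least $1-\beta$. This is required for every distribution of examples and every source of the family, drawn independently of the examples.

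Throughout, $0<\delta\le1/2$. Constants may depend on the family, $H,\alpha,\beta$ and $\varepsilon$. We use Ramsey's theorem, the non-private learnability of classes of finite VC dimension, and two further results.

**Thresholds** (Shelah and Hodges; see Alon et al., 2019). If $H$ has infinite Littlestone dimension, then for every $T$ there are points $x_1,\dots,x_T$ and $f_1,\dots,f_T\in H$ such that $f_i(x_j)=1$ exactly when $i\le j$.

**Global stability** (Bun et al., 2020). If $H$ has finite Littlestone dimension, there are $n_0$, $\eta_0>0$ and a randomized algorithm $\mathcal G$ on $n_0$ examples with the following property. For every realizable distribution, some hypothesis $f^*$ of error at most $\alpha/2$ satisfies $\Pr(\mathcal G(S)=f^*)\ge\eta_0$.

### 1.2 Implications

The first implication is a sharp entropy threshold at one missing bit per block (Corollary 13). At or beyond the threshold, $\delta\ge7/(8n)$, which is the order of privacy offered by publishing a uniformly random record. This bound does not depend on the block length. It holds even if the whole random tape is one block that lacks a single bit.

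The second concerns preprocessing. Block sources can be condensed deterministically into strings of nearly full entropy, which suffices to simulate algorithms with small error probability (Doron et al., 2023; Goodman et al., 2024). Our lower bounds cover all algorithms, so no condenser can restore a negligible $\delta$.

The third is that, for counting, a negligible $\delta$ does not enlarge the collection of usable dice. Two-colorable dice yield Santha–Vazirani bits, for which Dodis et al. (2012) already achieve $\delta=0$. All other dice force $\delta$ to be at least inverse polynomial.

## 2 Counting Case

We begin with the task considered by Dodis et al. (2012), releasing the number of ones among $n$ bits. The proof uses Theorem 3 and Lemma 6, which are established in Section 4.1.

**Proposition 1.** *Let $2\le K\le(D+1)/2$ and $\varepsilon>0$. For $(D,K)$-sources, an $(\varepsilon,\delta)$-private algorithm releases the count with error $O(\delta^{-\tau})$ for every $\omega$. Conversely, suppose that an $(\varepsilon,\delta)$-private algorithm has error less than an integer $k\le n/2$, with probability at least $7/8$ under every source. Then $k\ge\frac7{16}\delta^{-\tau}$.*

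*Proof.* Take the chain $A_0,\dots,A_T$ of Lemma 6, with $\varepsilon_0=\min\{\varepsilon,1\}$ and the least $t$ such that $K^{-t}\le\delta$. Then $T=O(\delta^{-\tau})$. Write the count as $aT+j$ with $0\le j\le T$. Output $(a+1)T$ if $\omega\in A_j$, and $aT$ otherwise. The two representations of a multiple of $T$ give the same output, and the two inequalities of Lemma 6 give privacy.

For the converse, apply Theorem 3 to the events that the output is at least $k$ on neighboring inputs with $0,1,\dots,2k$ ones. ∎

## 3 Setting

Two of our lower bounds concern events $A_0,\dots,A_n$ that depend on finitely many symbols. For every source $P$ of the family, they satisfy
$$P(A_j)\le e^\varepsilon P(A_{j-1})+\delta\qquad(1\le j\le n),\tag{A}$$
$$P(A_0)\le 1/8,\qquad P(A_n)>0.\tag{B}$$

Every private learner for a class with $|H|\ge2$ produces such events. Take a point $x$ on which two members of $H$ disagree. Let $S_j$ consist of $j$ copies of $(x,1)$ followed by $n-j$ copies of $(x,0)$. Let $A_j$ be the event that the hypothesis learned from $S_j$ labels $x$ by $1$. Privacy gives (A), and accuracy gives (B).

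If the events depend on the first $N$ symbols, we regard them as sets of leaves of the $D$-ary tree of depth $N$. The *label* of a leaf is the least $j$ such that it lies in $A_j$, or $n+1$ if there is none.

We consider three kinds of families:

- **(X)** the $(D,K)$-sources with $2\le K\le(D+1)/2$;
- **(Y)** the sources of a finite set of dice that is not two-colorable;
- **(Z)** the sources of a finite set of dice that is two-colorable.

## 4 Analysis

### 4.1 Analysis of Block Sources

We assume (X) throughout this subsection. Statements 2–5 give the lower bounds, and Lemmas 6–8 give the algorithms.

A *$K$-ary subtree* keeps the root and $K$ children of each internal node that it contains. The uniform distribution on its leaves, continued by uniform symbols, is a $(D,K)$-source.

Choosing a subtree to maximize a payoff is a gambling problem. We bound its value by verifying a Bellman inequality, following the method of Dubins and Savage (1965). Similar inductions on depth appear in Wang et al. (2020) for the binary gambler's problem and in Beigi et al. (2017) for imperfect sources.

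**Lemma 2 (Value bound).** *Let $B\ge K$ be an integer and $\gamma=\log K/\log B$. Define $\psi(x)=x^\gamma$ for $0\le x\le1$ and $\psi(x)=\gamma x/K$ for $x<0$. Let $g\le1$ be a function on the leaves of a complete $B$-ary tree, with average $\bar g$. Then some $K$-ary subtree gives $\psi(g)$ an average of at least $\psi(\bar g)$.*

*Proof.* By induction on the depth, it suffices to show that numbers $1\ge x_1\ge\dots\ge x_B$ with mean $\bar x$ satisfy
$$\sum_{i\le K}\psi(x_i)\ge K\psi(\bar x).$$
If $\bar x\le0$, this follows from $\psi(x)\ge\gamma x/K$. Let $\bar x>0$. As $B^\gamma=K$, the right side equals $(\sum_{i\le B}x_i)^\gamma$.

**Case (I): $x_K\ge0$.** We have $\sum_i x_i\le Bx_K+\sum_{i<K}(x_i-x_K)$. The increments of $x^\gamma$ are nonincreasing, so
$$\Big(\sum_i x_i\Big)^\gamma\le (Bx_K)^\gamma+\sum_{i<K}(x_i^\gamma-x_K^\gamma)=\sum_{i\le K}x_i^\gamma .$$

**Case (II): $x_K<0$.** Let $s_+$ and $-s_-$ be the sums of the positive and of the negative numbers among $x_1,\dots,x_K$. Then $0<\sum_i x_i\le s_+-s_-$ and $s_+\le K$. Concavity and subadditivity give
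$$(s_+-s_-)^\gamma\le s_+^\gamma-\gamma s_+^{\gamma-1}s_-\le\sum_{x_i>0}x_i^\gamma-\frac{\gamma s_-}{K}=\sum_{i\le K}\psi(x_i).\qquad∎$$

**Theorem 3.** *Under (X), conditions (A) and (B) imply $n\ge\frac78\delta^{-\tau}$.*

*Proof.* Label each internal node by the $K$-th largest label of its children. A node with label at least $j$ then has at least $K$ children with label at least $j$. The root has label at most $n$, since otherwise a $K$-ary subtree would avoid $A_n$, contrary to (B).

Let $\mathcal T$ be the subtree that keeps, at each node, $R$ children with the smallest labels. Labels do not increase along its paths. Since $R\ge K$, the uniform distribution on its leaves is a source. By (B), at most $1/8$ of these leaves have label $0$. So for some $j\in[n]$, the set $E$ of leaves of $\mathcal T$ with label $j$ forms a fraction at least $7/(8n)$ of them.

Apply Lemma 2 in $\mathcal T$, with $B=R$ and $g=1_E$. It gives a $K$-ary subtree $\mathcal S\subseteq\mathcal T$ under which $E$ has probability at least $(7/(8n))^{1/\tau}$. Every ancestor of a leaf of $E$, including the root, has label at least $j$.

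Now build a new $K$-ary subtree of the full tree. At each node reached, keep $K$ children with label at least $j$, including all such children that belong to $\mathcal S$. This subtree contains every leaf of $E\cap\mathcal S$ and no leaf of $A_{j-1}$. Its source $P$ therefore satisfies
$$P(A_{j-1})=0,\qquad P(A_j)\ge\Big(\frac7{8n}\Big)^{1/\tau}.$$
Condition (A) completes the proof. ∎

For classes of infinite Littlestone dimension, we first pass to uniform randomness.

**Lemma 4.** *Let $M$ be $(\varepsilon,\delta)$-private under (X), and put $\lambda=1+\sigma Ke^\varepsilon$. For neighbors $S,S'$ and every function $\varphi$ with values in $[0,1]$,*
$$\mathbb E_U\,\varphi(M(S))\le\lambda\,\mathbb E_U\,\varphi(M(S'))+\delta^\sigma.$$

*Proof.* By integrating over level sets, we may assume that $\varphi$ is an indicator. Let $A,A'$ be the events that it equals $1$ on inputs $S,S'$. Apply Lemma 2 with $B=D$ and
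$$g=1_{A\setminus A'}-\sigma Ke^\varepsilon1_{A'}.$$
Then $\psi(g)\le1_A-e^\varepsilon1_{A'}$, whose mean is at most $\delta$ under every source. Hence $\psi(\bar g)\le\delta$, so $\bar g\le\delta^\sigma$. This gives $U(A)\le\lambda U(A')+\delta^\sigma$. ∎

The next proof uses the homogeneous sets of Alon et al. (2019). We make pair probabilities homogeneous as well, which gives the sharp dependence on the additive term.

**Lemma 5.** *If $H$ has infinite Littlestone dimension, then $n_H(\delta)\ge\frac12\delta^{-\sigma}$.*

*Proof.* Run a private learner on $n$ examples with the source $U$. Fix a large integer $L$, and identify the points $x_1,\dots,x_T$ of Section 1.1 with $[T]$. A *pattern* $\pi$ assigns a position in the sample and a binary label to each rank $1,\dots,n$. It turns an $n$-set $Z\subseteq[T]$ into a sample $S_\pi(Z)$. Write $h=M(S_\pi(Z))$.

Color each $(n+1)$-set by the values $\Pr(h(y)=1)$, for all patterns and all ways of splitting the set as $Z\cup\{y\}$, listed by rank. Color each $(n+2)$-set likewise by the values $\Pr(h(y)=h(y')=1)$. Round all values to multiples of $1/L$, so that the number of colors does not depend on $T$.

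Two applications of Ramsey's theorem give an arbitrarily large set $Y$ and numbers $a_{\pi,i},b_{\pi,i}$ with the following property. If $Z\subseteq Y$, and distinct $y,y'\in Y\setminus Z$ each have exactly $i$ points of $Z$ below them, then
$$|\Pr(h(y)=1)-a_{\pi,i}|\le 1/L,\qquad|\Pr(h(y)=h(y')=1)-b_{\pi,i}|\le 1/L.$$

Fix $\pi$ and $i\in[n]$. Choose $Z\subseteq Y$ so that the $L$ points of $Y$ just below its $i$-th point $z$, and the $L+1$ points just above, lie outside $Z$. Let $\varphi(h)$ be the absolute difference between the averages of $h$ on the $L$ points just below $z$ and on the $L$ points just above. On $S_\pi(Z)$,
$$\mathbb E\varphi\ge|a_{\pi,i}-a_{\pi,i-1}|-2/L.$$

Move $z$ to the $(L+1)$-th point above it. This gives a neighboring sample in which all $2L$ test points lie in one gap. Expand $\mathbb E\varphi^2$ for this sample. The coefficients sum to zero, so $b_{\pi,i-1}$ can be subtracted from every term. The diagonal terms then contribute at most $2/L$ and the others at most $4/L$. By Lemma 4,
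$$|a_{\pi,i}-a_{\pi,i-1}|\le\delta^\sigma+\lambda\sqrt{6/L}+2/L.$$

Finally, draw examples uniformly from $Y$, labeled by a threshold at its median, and let $L,|Y|\to\infty$. With probability $1-o(1)$ the sample has distinct points and so equals some $S_\pi(Z)$. Given such a sample, $\Pr(h(y)=1)$ varies by at most $n\delta^\sigma+o(1)$ over $y\in Y\setminus Z$. The expected error is therefore at least $(1-n\delta^\sigma)/2-o(1)$. It is also at most $\alpha+\beta\le1/4$. ∎

We turn to the algorithms. A *chain* of length $T$ is a sequence
$$\varnothing=A_0\subset A_1\subset\dots\subset A_T=[D]^{\mathbb N}$$
of lexicographic initial segments, each depending on finitely many symbols.

**Lemma 6 (Self-similar chains).** *Let $0<\varepsilon_0\le1$, choose a positive integer $u$ with $K^{-u}\le\varepsilon_0$, and put $b=D^u$. For every integer $t\ge0$ there is a chain of length at most $4bR^t$ such that every source satisfies, for all $j$,*
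$$P(A_j\setminus A_{j-1})\le\varepsilon_0P(A_{j-1})+K^{-t},\tag{1}$$
$$P(A_j\setminus A_{j-1})\le\varepsilon_0P(A_j^c)+K^{-t}.\tag{2}$$

*Proof.* The *basic chain* adds the $b$ cylinders of length $u$ in order. Each increment has probability at most $\varepsilon_0$, and (1) and (2) hold at level $t=0$.

Given chains $\mathcal C_1,\dots,\mathcal C_D$, their *concatenation* runs through the sets
$$\{\omega_1<c\}\cup\{\omega_1=c,\ (\omega_2,\omega_3,\dots)\in A\},\qquad A\in\mathcal C_c,$$
for $c=1,\dots,D$. The lengths add. The probability of an increment from $\mathcal C_c$ is multiplied by $P(\omega_1=c)\le1/K$. In particular, all chains built from basic chains have increments of probability at most $\varepsilon_0$. The steps coming from $\mathcal C_c$ have three further properties.

- If $\mathcal C_c$ satisfies (1) at level $t-1$, they satisfy (1) at level $t$. The same holds for (2).
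- If $c>R$, they satisfy (1) at every level, since $P(\omega_1<c)\ge1-(K-1)/K=1/K$.
- If $c<K$, they satisfy (2) at every level, since $P(\omega_1>c)\ge1/K$.

Let $\mathcal X_0,\mathcal Y_0,\mathcal W_0$ be the basic chain, and concatenate as follows.

| | $c<K$ | $K\le c\le R$ | $c>R$ |
|---|---|---|---|
| $\mathcal X_t$ | $\mathcal X_{t-1}$ | $\mathcal X_{t-1}$ | basic |
| $\mathcal Y_t$ | basic | $\mathcal Y_{t-1}$ | $\mathcal Y_{t-1}$ |
| $\mathcal W_t$ | $\mathcal X_{t-1}$ | $\mathcal W_{t-1}$ | $\mathcal Y_{t-1}$ |

By induction, at level $t$ the chain $\mathcal X_t$ satisfies (1), $\mathcal Y_t$ satisfies (2), and $\mathcal W_t$ satisfies both.

The common length of $\mathcal X_t$ and $\mathcal Y_t$ obeys $x_t=Rx_{t-1}+(K-1)b$, so $x_t\le2bR^t-b$. The length of $\mathcal W_t$ obeys $w_t=2(K-1)x_{t-1}+(R-K+1)w_{t-1}$, so $w_t\le4bR^t$. ∎

A chain decides between two outputs, while a learner has to choose among many. Consider inputs of $m$ *votes*, each a hypothesis or a blank, and let $c_h$ be the number of votes for $h$. For $0<\eta\le1$, an *$\eta$-selector* is an algorithm with the following guarantee. If some $c_h\ge\eta m$, then for every $\omega$ it outputs a hypothesis with more than $\eta m/4$ votes.

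Fix a linear order on the hypotheses. For $\theta>0$, let $r(\theta)$ be the distance from $\theta$ to the set consisting of $0$ and all the counts. Changing one vote changes $r(\theta)$ by at most $1$.

Our selector starts from a random threshold, as in Impagliazzo et al. (2022). It then adds noise from the chains at the scale $r(\theta)$.

**Lemma 7 (Selection).** *Under (X), there is an $(\varepsilon,Cm^{-1/\tau})$-private $\eta$-selector, where $C$ depends only on $D,K,\varepsilon,\eta$.*

*Proof.* Use Lemma 6 with $\varepsilon_0=\min\{\varepsilon/2,1\}$. Let $G_t(\omega)$ be the least $j$ such that $\omega\in A_j$ in the chain of level $t$. For $r\ge0$, define
$$Z_r=\sum_{t\ge0}\min\Big\{1,\Big(\frac r{16bR^t}-1\Big)_+\Big\}\,G_t .$$
Only the terms with $16bR^t<r$ are nonzero. The coefficient of $G_t$ varies only for $r\in(16bR^t,32bR^t)$, and these intervals are disjoint. Since $G_t\le4bR^t$ and $R\ge2$,
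$$0\le Z_r\le r/2,\qquad|Z_r-Z_{r'}|\le|r-r'|/4.\tag{3}$$

**The selector.** Choose $N$ with $D^N\ge m$. Read two consecutive groups of $N$ symbols as the base-$D$ expansions of $\xi_1,\xi_2\in[0,1)$. Put
$$\theta=(1+\xi_1)\eta m/4,\qquad y=\xi_2\eta m/4,\qquad r=r(\theta).$$
Starting at $0$, give the hypotheses consecutive half-open intervals of lengths $(c_h-\theta)_+$, in the fixed order. Compute $Z_r$ from the remaining symbols. Output the hypothesis whose interval contains $y+Z_r$, or a default value if there is none.

If some $c_h\ge\eta m$, the intervals cover $[0,\eta m/2]$. Also $y+Z_r<\eta m/2$, since $r\le\theta$. So the output has more than $\theta\ge\eta m/4$ votes.

**Privacy given $\theta$ and $y$.** Use primes for a neighboring input. Let $\Gamma$ consist of $0$ and the endpoints of the unprimed intervals, so that $|\Gamma|\le1+4/\eta$. The endpoints of the interval of any hypothesis move by at most $1$ between the two inputs. By (3), both $y+Z_r$ and $y+Z_{r'}$ lie in $[y,y+(r+1)/2]$. The two outputs are therefore equal if $\operatorname{dist}(y,\Gamma)>r+2$.

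Suppose next that $r\ge32b$, and let $t$ be the largest integer with $32bR^t\le r$. The same hypotheses have nonempty intervals for both inputs, and the points of $\Gamma$ are at least $r$ apart. So $[y-1,y+(r+3)/2]$ contains at most one of them. If it contains none, the outputs are equal. Otherwise the outputs are the same function of the indicators of
$$E=\{Z_r<z\}\quad\text{and}\quad E'=\{Z_{r'}<z'\},$$
respectively, for some $z,z'$ with $|z-z'|\le1$.

Both events are lexicographic initial segments, so one contains the other. On their difference, $Z_r$ varies by at most $5/4$, by (3). Both $G_t$ and $Z_r-G_t$ are nondecreasing in $\omega$. Hence $G_t$ takes at most two consecutive values on the difference. If $E\ne E'$, it follows that both events lie between two members of the level-$t$ chain that are at most two steps apart. Applying (1) and (2) twice gives the conditional privacy inequality with parameters $(\varepsilon,3K^{-t})$. Here $K^{-t}\le(32bR/r)^{1/\tau}$.

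For $r<32b$ we use the trivial additive term $1$. In all cases, then, the conditional privacy inequality holds with the additive term
$$\delta(\theta,y)=C(1+r)^{-1/\tau}\,\mathbf 1\{\operatorname{dist}(y,\Gamma)\le r+2\}.$$

**Averaging.** It remains to bound the mean of $\delta(\theta,y)$. An interval of length $s\in[D^{-N},1]$ meets at most two base-$D$ cells of length $D^{-j}$, where $D^{-j-1}<s\le D^{-j}$. So it contains $\xi_1$ with probability at most $2K^{-j}\le2Ks^{1/\sigma}$. The same holds for $\xi_2$ given $\xi_1$.

For $\rho\ge1$ this gives $P(r\le2\rho)\le C(\rho/m)^{1/\sigma}$. Indeed, if $2\rho<\eta m/8$, then $\theta$ must be within $2\rho$ of one of the at most $8/\eta$ counts above $\eta m/8$. For larger $\rho$ the bound is trivial. Likewise, given $\theta$, the event $\operatorname{dist}(y,\Gamma)\le2\rho+2$ has probability at most $C(\rho/m)^{1/\sigma}$.

Splitting according to $\rho\le1+r<2\rho$, we obtain
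$$\mathbb E\,\delta(\theta,y)\le C\sum_{\substack{\rho=1,2,4,\dots\\ \rho\le m+1}}\rho^{-1/\tau}(\rho/m)^{2/\sigma}.$$
Since $R\ge(D+1)/2$, we have $R^2>D$, that is, $2/\sigma>1/\tau$. The terms grow geometrically, and the sum is $O(m^{-1/\tau})$. ∎

The passage from selectors to learners follows the voting scheme of Bun et al. (2020). We make the votes deterministic, so that the lemma applies to any family of sources.

**Lemma 8.** *If $H$ has finite Littlestone dimension, there are $\eta>0$ and integers $J,m_0,n_1$ with the following property. For every multiple $m\ge m_0$ of $J$, an $(\varepsilon,\delta)$-private $\eta$-selector on $m$ votes yields an $(\varepsilon,\delta)$-private learner on $n_1m$ examples.*

*Proof.* Take $\mathcal G,n_0,\eta_0$ from Section 1.1. Put $J=\lceil2/\eta_0\rceil$ and $\eta=\eta_0/(8J)$. Given $n_0$ examples $S$, list the hypotheses $f$ with $\Pr(\mathcal G(S)=f\mid S)\ge\eta_0/2$. This list is a deterministic function of $S$. It has at most $J$ members and contains $f^*$ with probability at least $\eta_0/2$.

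Delete the members whose empirical error on $n_1-n_0$ further examples exceeds $3\alpha/4$. For a large enough constant $n_1$, Hoeffding's inequality gives two guarantees. The final list contains $f^*$ with probability at least $\eta_0/4$. It contains a hypothesis of error above $\alpha$ with probability at most $\eta/8$.

Split the sample into $m$ groups of size $n_1$. Group $i$ votes for member number $1+(i\bmod J)$ of its final list, and casts a blank if there is no such member. The votes are independent. In expectation, $f^*$ receives at least $2\eta m$ votes, and the hypotheses of error above $\alpha$ together receive at most $\eta m/8$.

For large $m_0$, these numbers are at least $\eta m$ and at most $\eta m/4$, with probability at least $1-\beta$. The selector then outputs an accurate hypothesis. Each example affects one vote, so privacy is inherited. ∎

**Theorem 9.** *Let $2\le K\le(D+1)/2$ and $|H|\ge2$. For $(D,K)$-sources, $n_H(\delta)=\Theta(\delta^{-\tau})$ if $H$ has finite Littlestone dimension. If $H$ has infinite Littlestone dimension and finite VC dimension, then $n_H(\delta)=\Theta(\delta^{-\sigma})$.*

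*Proof.* The first claim follows from Theorem 3 and Lemmas 7 and 8. The lower bound in the second is Lemma 5.

For the remaining upper bound, take the least $t$ with $K^{-t}\le\delta$. Split the sample into $D^t=O(\delta^{-\sigma})$ groups, each large enough for a deterministic non-private learner. Use the first $t$ symbols to choose one group, and run that learner on it. Any given group is chosen with probability at most $\delta$, so the algorithm is $(0,\delta)$-private. The choice is independent of the examples, so the algorithm is accurate. ∎

### 4.2 Analysis of General Dice

Let $d$ be the number of dice, and let $p$ be the least positive probability that a die gives to a symbol.

**Lemma 10.** *Under (Y), conditions (A) and (B) imply $\delta\ge cn^{-C}$, where $c,C>0$ depend only on the dice.*

*Proof.* We label the internal nodes from the leaves upward. At a node, the *value* of a die is the least label among the children in its support. The label of the node is the largest value of a die. The root has label at most $n$, since otherwise some source would avoid $A_n$.

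At each node, let $F$ be the set of children that attain the least label in the support of some die. Every support meets $F$. As the dice are not two-colorable, some support is contained in $F$. Let $Q$ be the source that throws such a die at every node. Labels do not increase along its paths. By (B), there is a $j\in[n]$ such that $Q$ ends at label $j$ with probability at least $7/(8n)$.

At a node with label at least $j$, call a die *safe* if its value is at least $j$. A safe die exists. Call the node *risky* if the die of $Q$ is not safe. Define a source $P$ that follows $Q$ at nodes that are not risky, and throws a uniformly chosen safe die at risky nodes. It never reaches a label below $j$, so $P(A_{j-1})=0$.

Consider a path of $Q$ that ends at label $j$. Each child on it lies in $F$ and has label at least $j$, so it lies in the support of a safe die. If the path has at most $k$ risky nodes, its probability under $P$ is therefore at least $(p/d)^k$ times its probability under $Q$.

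At each risky node, $Q$ falls below label $j$ with probability at least $p$, and never returns. So it ends at label $j$ after more than $k$ risky nodes with probability at most $(1-p)^k$. For $k=\lceil p^{-1}\ln(8n)\rceil$ this is at most $1/(8n)$. By (A),
$$\delta\ge P(A_j)\ge(p/d)^k\cdot\frac3{4n}\ge cn^{-C}.\qquad∎$$

For the positive direction we combine two standard tools: the noisy maximum (see Dwork and Roth, 2014) and the release of a locally stable answer (Dwork and Lei, 2009). Here the order in which the noise is read matters.

**Lemma 11.** *Under (Z), for all large $m$ there is an $(\varepsilon,Ce^{-cm})$-private $\eta$-selector, where $c,C>0$ depend only on the dice, $\varepsilon$ and $\eta$.*

*Proof.* The colors of the symbols form a sequence of bits, each of which takes either value with conditional probability at least $p$.

Put $J=\lceil4/\eta\rceil$. For $i\in[J]$, let $\theta_i=(1+i/J)\eta m/4$ and $q_i=r(\theta_i)$. The open intervals of radius $\eta m/(8J)$ around the $\theta_i$ are disjoint and lie above $\eta m/4$. Fewer than $J$ counts exceed $\eta m/4$, so $\max_iq_i\ge\eta m/(8J)$.

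Choose $u$ with $J(1-p)^up^{-4J}\le\min\{\varepsilon,1\}$. Put $\nu=2^{-u-2}$ and $T=\lfloor\nu(\eta m/(8J)-2)\rfloor-1$. The selector proceeds as follows.

1. Read $T$ rounds of $J$ bits. Let $G_i$ be the length of the initial run of rounds in which bit $i$ is $1$.
2. Read $u$ further bits for each $i$, giving a multiple $V_i\in[0,1)$ of $2^{-u}$.
3. Let the *winner* $i$ maximize $\nu q_i+G_i+V_i$, with ties broken by index.
4. Output the first hypothesis with more than $\theta_i$ votes, or a default value if there is none.

This is an $\eta$-selector, since $\eta m/4<\theta_i\le\eta m/2$. The winner always has $q_i\ge\max_kq_k-(T+1)/\nu\ge2$. Step 4 with this $i$ therefore gives the same answer on every neighboring input, and it suffices to prove privacy of the winner.

Fix $i$ and the scores $q,q'$ of two neighbors. Let $W,W'$ be the events that $i$ wins for them. Define
$$\Lambda=\nu q_i+G_i-\max_{k\ne i}(\nu q_k+G_k).$$
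Then $W\subseteq\{\Lambda>-2\}$ and $\{\Lambda\ge2\}\subseteq W'$. On $W\setminus W'$, the noisy score of $i$ exceeds that of some $k\neq i$ by an amount in $[0,2\nu]$. Given the earlier bits, this allows at most one value for the later of $V_i,V_k$. Hence
$$P(W\setminus W')\le J(1-p)^u\,P(\Lambda>-2).$$

Let $\Lambda_t$ be $\Lambda$ with every $G_k$ replaced by $\min\{G_k,t\}$. Stop at the first $t\ge0$ with $G_i\ge t$ and $\Lambda_t>-2$. If $\Lambda>-2$, this happens by time $G_i$. Stopping after round $T-4$ has probability at most $(1-p)^{T-4}$.

After an earlier stop, with conditional probability at least $p^{4J}$, the next four rounds have bit $i$ equal to $1$ and all other bits equal to $0$. In that case $\Lambda\ge2$. Therefore
$$P(\Lambda>-2)\le p^{-4J}P(W')+(1-p)^{T-4}.$$
By the choice of $u$, we get $P(W)\le(1+\varepsilon)P(W')+(1-p)^{T-4}$. Summing over any set of indices proves the lemma. ∎

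**Theorem 12.** *Fix a finite set of dice and a class $H$ of finite Littlestone dimension with $|H|\ge2$. If the dice are two-colorable, then $n_H(\delta)=O(\log(1/\delta))$. Otherwise $n_H(\delta)=\Omega(\delta^{-c})$ for some $c>0$.*

*Proof.* Lemmas 8 and 11 give the first claim. Lemma 10, applied to the events of Section 3, gives the second. ∎

**Corollary 13 (One-bit threshold).** *Consider the sources whose blocks have $w\ge2$ bits and conditional min-entropy at least a real number $k\le w$. If $k>w-1$, then $n_H(\delta)=O(\log(1/\delta))$ for every $H$ of finite Littlestone dimension. If $k\le w-1$, then every $(\varepsilon,\delta)$-private learner on $n$ examples for a class with $|H|\ge2$ has $\delta\ge7/(8n)$.*

*Proof.* The allowed laws of a block form a polytope, whose vertices we take as dice. If $k>w-1$, every support contains more than half of the blocks, so the first bit is a two-coloring and Theorem 12 applies. If $k\le w-1$, the family contains all $(2^w,2^{w-1})$-sources. Theorem 3 and $\tau\ge1$ give the bound. ∎

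## 5 Conclusion and Future Works

We have determined which block sources, and more generally which finite sets of dice, support private learning with negligible $\delta$. The answer depends only on the supports of the dice. For $(D,K)$-sources beyond the threshold, the dependence on $\delta$ is determined up to a constant factor for every class of finite VC dimension.

Our constants depend on $\varepsilon$ and on the class, and the learners are not claimed to be computationally efficient. The optimal joint dependence on these parameters remains open, as does the exact exponent for general dice that are not two-colorable. Theorem 3 uses accuracy under every source of the family, as required by Dodis et al. (2012). It would be interesting to find the rates when accuracy is required only for uniform randomness.
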